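# Second-Order Necessary Conditions for Impulsive Control Problems without Normality or Commutativity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the second-order necessary conditions of Arutyunov, Dykhta, and Pereira for fixed-time impulsive problems with finitely many smooth endpoint constraints and a control measure valued in a closed convex cone. Trajectories are understood as graph completions. The Frobenius condition is removed, and the optimal measure may have infinitely many atoms and a singular continuous part. The index of the second variation is taken on a larger subspace, determined by the faces of the cone along the optimal control. It is bounded in terms of the multipliers of finite index alone. The second-order inequality accounts for the curvature of the cone. If the cone contains lines and the corresponding vector fields are sufficiently smooth, the inequality also holds for variations along their iterated Lie brackets. An example shows that this restriction to lines cannot be dropped.

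**Key Words.** Impulsive control, graph completions, second-order conditions, abnormality, Morse index, Lie brackets.

## 1. Introduction

We study the following problem on a given interval $[t_0,t_1]$:

$$\text{(A)}\quad \min\ L_0(a),\qquad a=(x(t_0^-),x(t_1)),$$

$$\text{s.t.}\quad dx=f(t,x,u)\,dt+G(t,x)\,dw,\qquad L_1(a)\le0,\quad L_2(a)=0,\quad dw\in\mathcal K .$$

Here $x\in\mathbb R^n$, $u\in L_\infty^m[t_0,t_1]$, $L_0$ is scalar, and $L_1,L_2$ take values in $\mathbb R^{d_1},\mathbb R^{d_2}$. The set $\mathcal K$ consists of the Borel measures with values in a closed convex cone $K\subset\mathbb R^k$, which may or may not be pointed. We put $N=K\cap(-K)$ and assume the following.

- (H1) $L=(L_0,L_1,L_2)$ is of class $C^2$.
- (H2) For almost every $t$, the map $f(t,\cdot,\cdot)$ is twice differentiable. Together with these derivatives, $f$ is measurable in $t$ and bounded on bounded sets.
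- (H3) $G$, $G_x$, $G_{xx}$ exist and are continuous.

If the columns of $G$ do not commute, the measure does not determine the jumps of the state. We therefore use graph completions (Refs. 1–3). An *impulsive control* is a pair $(\theta,v)$, where $\theta:[0,S]\to[t_0,t_1]$ is a Lipschitz nondecreasing surjection and $v\in L_1([0,S];K)$. Its measure $dw$ is the image of $v\,ds$ under $\theta$. The trajectory solves

$$y'=F(s,y,u(\theta(s)),v(s)),\qquad y(0)=x_0, \tag{1}$$

$$F(s,x,u,v)=\theta'(s)f(\theta(s),x,u)+G(\theta(s),x)v,$$

and $a=(y(0),y(S))$. The process $(x_0,u,\theta,v)$ is *admissible* if its trajectory exists and satisfies the endpoint constraints.

Every $dw\in\mathcal K$ arises in this way. Take a finite positive measure $\nu\ge|dw|$ and put

$$\theta(s)=\min\{t:\ t-t_0+\nu([t_0,t])\ge s\},\qquad v=\frac{dw}{dt+d\nu}\circ\theta . \tag{2}$$

Then $v$ is bounded, and an atom $c$ at time $t$ moves the state by the time-one flow of $G(t,\cdot)c$. This is the jump rule of Ref. 4.

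Fix an admissible process $(x_0^*,u^*,\theta,v^*)$ with trajectory $y^*$ and endpoints $a^*$. We take $v^*$ bounded, as a change of parameter always permits. For a Lipschitz nondecreasing surjection $\sigma:[0,S']\to[0,S]$, put $v^*_\sigma=\sigma'\,(v^*\circ\sigma)$. The control $(\theta\circ\sigma,v^*_\sigma)$ describes the same motion.

**Definition 1.1.** The process is a *local minimizer* if the following holds for every such $\sigma$ and every finite-dimensional subspace $\mathcal R\subset L_\infty^m$. There is $\varepsilon>0$ such that no admissible process $(x_0,u,\theta\circ\sigma,v)$ with

$$u-u^*\in\mathcal R,\qquad |x_0-x_0^*|+\|u-u^*\|_\infty+\|v-v^*_\sigma\|_1<\varepsilon$$

has a smaller cost.

By Gronwall's inequality, trajectories exist near the reference process and are Lipschitz functions of $(x_0,u,v)$ in this norm. Inactive constraints can thus be discarded, and we assume $L_1(a^*)=0$.

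Arutyunov, Dykhta, and Pereira (Ref. 4, Theorem 2.1), building on Ref. 5, obtained second-order conditions for (A) that keep their content at abnormal processes. For each critical variation, they find a multiplier whose quadratic form is nonnegative at that variation and has index at most $d$ on a certain subspace. The number $d$ is a corank of the linearized endpoint constraints. They assume $G\in C^2$ and two further hypotheses:

- (H4) The columns of $G$ commute (the Frobenius condition).
- (H5) $dw^*$ has finitely many atoms and no singular continuous part.

Their subspace involves only $N$-valued variations of the measure. For a pointed cone, their index condition therefore does not test the impulsive control.

We remove (H4) and (H5), and strengthen the conclusion in three ways.

1. The index is taken over the two-sided variations in the faces of $K$ along $v^*$. When the second-order inequality is an equality at a feasible direction, the larger faces reached by that direction are used as well.
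2. The bound $d$ is replaced by a number $d_*$ determined by the multipliers of finite index. These multipliers satisfy Goh conditions, so noncommutativity can lower the bound. In the setting of Ref. 4, one has $d_*\le d$.
3. The critical cone is enlarged by directions tangent to curved parts of $K$. Given enough smoothness, it also includes variations along iterated Lie brackets of the fields $Gc$, $c\in N$.

The integral second-order conditions for impulsive processes in Refs. 3–6 concern commuting fields. For noncommuting fields, Chittaro and Stefani (Ref. 7) showed that the adjoint annihilates all brackets in the minimum-time problem with unbounded controls. Under constant-rank and other regularity assumptions, they also gave sufficient conditions for normal singular arcs, using bracket directions at the initial point. Aronna, Motta, and Rampazzo (Ref. 8) proved pointwise bracket conditions for impulsive minimizers, with no rank assumption and with less smoothness than we use. Later developments include Refs. 9 and 10. The pointwise bracket equalities below are thus known. To our knowledge, the necessary inequality and index bound on bracket variations are new. Example 4.3 has a conjugate point that is missed by both the bracket equalities and the usual second variation.

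Several ideas are borrowed. Index bounds in terms of the corank are due to Arutyunov and to Agrachev and Sarychev (Refs. 11, 12). Curvature terms appear in Ref. 13 and, for abstract abnormal problems, in Ref. 14. Discarding multipliers of infinite index goes back to Milyutin and Dmitruk; see Ref. 15. Adjoining brackets to a control system is the idea of Lie saturation (Ref. 16). Our topological arguments are in the spirit of Ref. 17.

Section 2 states the result and compares it with Ref. 4. Section 3 contains the proof, and Section 4 gives four examples.

## 2. Second-Order Necessary Conditions of Optimality

Functions whose arguments are omitted are evaluated along the reference process.

**2.1. Local Maximum Principle.** Put

$$Y=\mathbb R^{1+d_1+d_2},\qquad P=\mathbb R_+^{1+d_1}\times\{0\},\qquad H=\langle\psi,F\rangle .$$

For any $\lambda=(\lambda_0,\lambda_1,\lambda_2)\in Y$, let $l^\lambda=\langle\lambda,L\rangle$, and let $\psi$ solve

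$$-\psi'=H_x,\qquad \psi(S)=-l^\lambda_{x_1}(a^*).$$

The function $\psi$ depends linearly on $\lambda$.

Brackets are taken in $x$, with $[X_1,X_2]=X_{2x}X_1-X_{1x}X_2$. Call an integer $r\ge2$ *admitted* if the fields $G(t,x)c$, $c\in N$, have $x$-derivatives up to order $2r$ that are continuous in $(t,x)$. Let $\mathcal B$ be the set of iterated brackets $B(t,x)$ of these fields whose length is admitted. For smooth $G$, every length is admitted. The set $\mathcal B$ may also be empty, so no hypothesis is being added to (H3).

**Definition 2.1.** The set $\Lambda$ consists of the unit vectors $\lambda\in Y$ such that

$$\lambda_0\ge0,\quad\lambda_1\ge0,\quad\psi(0)=l^\lambda_{x_0}(a^*),\quad H_u=0\ \text{ a.e.}, \tag{3}$$

$$\langle H_v(s),c\rangle\le0\quad\forall s,\ \forall c\in K,\qquad\langle H_v,v^*\rangle=0\ \text{ a.e.}, \tag{4}$$

$$\langle\psi(s),B(\theta(s),y^*(s))\rangle=0\quad\forall s,\ \forall B\in\mathcal B. \tag{5}$$

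**2.2. Critical Cone.** A *variation* is a tuple $\delta=(\delta x_0,\delta u,\delta v,\beta)$. Here $\delta x_0\in\mathbb R^n$, $\delta u\in L_\infty^m[t_0,t_1]$, and $\delta v\in L_\infty^k[0,S]$. The last entry is a family $(\beta_B)_{B\in\mathcal B}$ in $L_\infty[0,S]$ with finitely many nonzero members. Variations form a vector space $\mathcal X$. In formulas in the variable $s$, we write $\delta u$ for $\delta u\circ\theta$, and likewise for $u^*$. Put

$$X^\delta(s,x)=G(\theta(s),x)\delta v(s)+\sum_B\beta_B(s)B(\theta(s),x).$$

Define $\delta y$ and the linear map $A=(A_0,A_1,A_2):\mathcal X\to Y$ by

$$\delta y'=F_x\delta y+F_u\delta u+X^\delta(s,y^*),\qquad\delta y(0)=\delta x_0, \tag{6}$$

$$\delta a=(\delta x_0,\delta y(S)),\qquad A\delta=L_a(a^*)\delta a .$$

The feasible directions form the convex cone

$$\mathcal T=\{\delta\in\mathcal X:\ \delta v+cv^*\in K\text{ a.e., for some constant }c\ge0\}.$$

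To include tangent directions, let $\Delta(v)=\int_0^S\operatorname{dist}(v(s),K)\,ds$, and set

$$T^2(\delta)=\{\kappa\in L_\infty^k[0,S]:\ \Delta(v^*+\epsilon\,\delta v+\epsilon^2\kappa)=o(\epsilon^2)\text{ as }\epsilon\downarrow0\}.$$

If $\delta\in\mathcal T$, then $0\in T^2(\delta)$.

**Definition 2.2.** The critical cone is

$$\mathcal K_{cr}=\{\delta\in\mathcal X:\ A\delta\in-P,\ T^2(\delta)\ne\emptyset\}.$$

**2.3. Quadratic Form.** For $\lambda\in Y$, define

$$\Omega^\lambda(\delta)=l^\lambda_{aa}[\delta a]^2-\int_0^S\Big(H_{xx}[\delta y]^2+2H_{xu}[\delta y,\delta u]+H_{uu}[\delta u]^2+2\langle\psi,X^\delta_x\,\delta y\rangle\Big)ds .$$

The associated symmetric bilinear form is denoted by $\Omega^\lambda(\cdot,\cdot)$. For $\lambda\in\Lambda$ and $\delta\in\mathcal K_{cr}$, the curvature term is

$$\Gamma^\lambda(\delta)=\inf_{\kappa\in T^2(\delta)}\Big(-2\int_0^S\langle H_v,\kappa\rangle\,ds\Big).$$

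We check in Step 1 of the proof that $\Gamma^\lambda(\delta)\ge0$. Hence this term vanishes when $\delta\in\mathcal T$.

**2.4. Main Result.** The *index* of a quadratic form on a space is the supremum of the dimensions of the subspaces on which it is negative definite. For $\delta\in\mathcal T$, consider the linear space

$$\mathcal W(\delta)=\{\omega\in\mathcal X:\ A\omega=0,\ \ \delta\pm\tau\omega\in\mathcal T\text{ for some }\tau>0\}.$$

It contains $\mathcal W:=\mathcal W(0)$. Write $\operatorname{ind}\lambda$ for the index of $\Omega^\lambda$ on $\mathcal W$, and put

$$\Lambda_f=\{\lambda\in\Lambda:\operatorname{ind}\lambda<\infty\},\qquad d_*=\dim\operatorname{span}\Lambda_f-1,$$

$$\Lambda_*=\{\lambda\in\Lambda:\operatorname{ind}\lambda\le d_*\}.$$

Finally, let

$$N(s)=\{c\in\mathbb R^k:\ v^*(s)\pm\tau c\in K\text{ for some }\tau>0\}.$$

This is the span of the smallest face of $K$ containing $v^*(s)$.

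**Theorem 2.1.** Assume (H1)–(H3). Let $(x_0^*,u^*,\theta,v^*)$, with $v^*$ bounded, be a local minimizer in the sense of Definition 1.1.

(i) The set $\Lambda_*$ is nonempty, and

$$\max_{\lambda\in\Lambda_*}\big\{\Omega^\lambda(\delta)+\Gamma^\lambda(\delta)\big\}\ge0\qquad\forall\delta\in\mathcal K_{cr}. \tag{7}$$

(ii) If $\delta\in\mathcal K_{cr}\cap\mathcal T$ and the maximum in (7) is zero, then it is attained at some $\lambda$ for which $\Omega^\lambda$ has index at most $d_*$ on $\mathcal W(\delta)$.

(iii) Every $\lambda\in\Lambda_f$, and so every $\lambda\in\Lambda_*$, satisfies for almost all $s$

$$\langle\psi(s),[X_1,X_2](\theta(s),y^*(s))\rangle=0\qquad\forall X_1,X_2\in\{Gc:c\in N(s)\}\cup\mathcal B. \tag{8}$$

By (iii), $d_*+1$ is at most the dimension of the span of the multipliers satisfying (3)–(5) and (8). This estimate requires no computation of indices.

**Remark 2.1.** Part (i) contains Theorem 2.1 of Ref. 4. We compare it with the equivalent form (50) of that theorem, in whose index condition the variation of the measure is $N$-valued.

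Assume the hypotheses of Ref. 4. By (H4), the endpoints of processes near the reference one depend on $(\theta,v)$ only through $dw$ (Refs. 2, 4). Moreover, $\|dw-dw^*\|\le\|v-v_\sigma^*\|_1$. Hence every representation (2) of a local minimizer in the sense of Ref. 4 satisfies Definition 1.1.

The linearized endpoint map and the quadratic form in Ref. 4 are the first derivative of $L$ and the second derivative of $l^\lambda$ with respect to $(x_0,u,dw)$. By (10) and (11) below, they coincide with $A$ and $\Omega^\lambda$, where $d(\delta w)$ is the image of $\delta v\,ds$. Given a critical variation of Ref. 4, choose $\nu=|dw^*|+|d(\delta w)|$ in (2). The variation then belongs to $\mathcal K_{cr}\cap\mathcal T$.

It remains to show that $\Lambda_*$ lies in the multiplier set $\Lambda_a$ of Ref. 4. The first-order conditions there follow from (3) and (4). Let $\mathcal X_N$ be the space of variations with $\beta=0$ and $\delta v\in N$ a.e. It contains all Lipschitz $N$-valued $\delta w$ with $\delta w(t_0)=0$, and the pairs $(\delta w,\delta w(t_1))$ so obtained are dense in $L_2([t_0,t_1];N)\times N$. As in Proposition 3.2 of Ref. 4, it follows that $d=\operatorname{codim}(A_1,A_2)\mathcal X_N$, and that the index used there is the index on

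$$\mathcal X_N^0=\mathcal X_N\cap\ker(A_1,A_2).$$

Let $\iota\in\{0,1\}$ be the rank of $A_0$ on $\mathcal X^0_N$. The set $\Lambda$ is orthogonal to $A\mathcal X_N$, which has codimension $d+1-\iota$. Thus $d_*\le d-\iota$. Since $\mathcal X_N^0\cap\ker A_0\subset\mathcal W$, every $\lambda\in\Lambda_*$ has index at most $d_*+\iota\le d$ on $\mathcal X_N^0$, as required.

**Remark 2.2.** Let $K=\{(v_0,\bar v):|\bar v|\le v_0\}$, the cone of minimum-fuel problems. Suppose that $v^*=(1,e)$, $|e|=1$, during an impulse. A rotation $\delta v=(0,b)$ of this impulse, with $0\ne b\perp e$, is not in $\mathcal T$ and is not covered by Ref. 4. It is allowed here, because $(|b|^2/2,0)\in T^2(\delta)$.

**Remark 2.3.** We do not claim that the conditions are sufficient, or that $d_*$ is the least possible bound. For smooth abnormal problems with equality constraints only, Ref. 18 lowers the corank bound by one. That refinement is of a different kind and is not pursued here.

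## 3. Proof of Theorem 2.1

The proof has five steps. Our controls produce a displacement $\epsilon$ along a bracket of length $r$ at an $L_1$ cost of order $\epsilon^{1/r}$, so they do not depend smoothly on the variation. Step 2 shows that they nevertheless reproduce the second-order expansion to any prescribed accuracy. The later steps need only this fact and continuity.

**Step 1. Expansion for an Extended System.** Let $V\subset\mathcal X$ be a finite-dimensional subspace with a fixed norm. For small $\delta\in V$, let $y^\delta$ solve

$$y'=F(s,y,u^*+\delta u,v^*)+X^\delta(s,y),\qquad y(0)=x_0^*+\delta x_0. \tag{9}$$

Let $\delta^2y$ solve

$$(\delta^2y)'=F_x\delta^2y+F_{xx}[\delta y]^2+2F_{xu}[\delta y,\delta u]+F_{uu}[\delta u]^2+2X^\delta_x\delta y,\qquad \delta^2y(0)=0.$$

Taylor's formula, dominated convergence for its remainder, and Gronwall's inequality give $y^\delta=y^*+\delta y+\frac12\delta^2y+o(|\delta|^2)$ uniformly in $s$. With $Q(\delta)=L_{aa}[\delta a]^2+L_{x_1}\delta^2y(S)$, we obtain

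$$L(y^\delta(0),y^\delta(S))-L(a^*)=A\delta+\tfrac12Q(\delta)+o(|\delta|^2). \tag{10}$$

Integrating the derivatives of $\langle\psi,\delta^2y\rangle$ and $\langle\psi,\delta y\rangle$ yields, for every $\lambda\in Y$,

$$\langle\lambda,Q(\delta)\rangle=\Omega^\lambda(\delta), \tag{11}$$

$$\langle\lambda,A\delta\rangle=\langle l^\lambda_{x_0}-\psi(0),\delta x_0\rangle-\int_0^S\big(\langle H_u,\delta u\rangle+\langle\psi,X^\delta\rangle\big)ds. \tag{12}$$

In $\mathcal T$, the entries $\delta x_0,\delta u,\beta$ are free. The possible entries $\delta v$ form the convex cone generated by $-v^*$ and the bounded $K$-valued functions. Hence (12), with the substitution $t=\theta(s)$ in the term containing $\delta u$, gives

$$\Lambda=\{\lambda:\ |\lambda|=1,\ \langle\lambda,A\zeta+p\rangle\ge0\ \ \forall\zeta\in\mathcal T,\ \forall p\in P\}. \tag{13}$$

Now let $\lambda\in\Lambda$, $\delta\in\mathcal K_{cr}$, and $\kappa\in T^2(\delta)$. By (12), $\int\langle H_v,\delta v\rangle ds\ge0$. By (4),

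$$\epsilon^2\!\int\langle H_v,\kappa\rangle ds\le\int\langle H_v,v^*+\epsilon\delta v+\epsilon^2\kappa\rangle ds\le\|H_v\|_\infty\,\Delta(v^*+\epsilon\delta v+\epsilon^2\kappa)=o(\epsilon^2).$$

Thus $\Gamma^\lambda(\delta)\ge0$.

**Step 2. Realization of the Bracket Variations.**

**Proposition 3.1.** For $B\in\mathcal B$, there are controls $v_c\in L_1([0,1];N)$, continuous in $c\in\mathbb R$ and with $v_0=0$, that have the following property. The solution of $z'=G(t,z)v_c$, $z(0)=x$, with $t$ frozen, satisfies

$$z(1)=x+cB(t,x)+O(c^2)\qquad(c\to0),$$

uniformly for $(t,x)$ in compact sets.

*Proof.* Let $B$ be a bracket of $Gc_1,\dots,Gc_r$. Let $\hat B$ be the same bracket of letters $\Xi_1,\dots,\Xi_r$ in the free associative algebra, taken modulo words of length at least $2r$. In this algebra, $\exp(\pm\hat B)=1\pm\hat B$.

By the Rashevskii–Chow theorem (Ref. 19), a connected Lie group is generated by the one-parameter subgroups of any generating set of its Lie algebra. Applied to the free nilpotent group, this gives, for each sign, a finite product

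$$1\pm\hat B=\exp(\alpha_1\Xi_{i_1})\cdots\exp(\alpha_q\Xi_{i_q}).$$

The substitution $\Xi_i\mapsto\tau\Xi_i$ turns the left side into $1\pm\tau^r\hat B$.

Let $v_\pm$ equal $q\alpha_jc_{i_j}$ on the $j$th of $q$ equal subintervals of $[0,1]$. The endpoint for the control $\tau v_\pm$ is a composition of flows. It is $C^{2r}$ in $\tau$, with locally uniform bounds. Its Taylor polynomial of degree $2r-1$ is obtained by letting the dilated product act on the identity map, with $\Xi_i$ acting as differentiation along $Gc_i$. The endpoint is therefore $x\pm\tau^rB(t,x)+O(\tau^{2r})$. Take $v_c=|c|^{1/r}v_{\operatorname{sign}c}$. □

**Proposition 3.2.** Let $V\subset\mathcal X$ be finite dimensional, and let $\eta>0$. There are a map $\sigma$, which inserts finitely many intervals of rest into $[0,S]$, and functions $v^\delta\in L_1^k$, defined for small $\delta\in V$, with these properties:

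(a) $v^\delta$ equals $v^*+\delta v$ on the original intervals and is $N$-valued on the inserted ones.

(b) The map $\delta\mapsto v^\delta$ is continuous into $L_1$, and $v^0=v^*_\sigma$.

(c) The endpoints $a^\delta$ of (1) for $(x_0^*+\delta x_0,u^*+\delta u,\theta\circ\sigma,v^\delta)$ satisfy

$$\big|L(a^\delta)-L(a^*)-A\delta-\tfrac12Q(\delta)\big|\le\eta|\delta|^2 .$$

*Proof.* Only finitely many brackets $B_j$ occur in $V$; denote their coefficients by $\beta_j$. Let $\Phi'=F_x\Phi$, with $\Phi(0)$ the identity, and put

$$b_j(s,x)=\Phi(s)^{-1}B_j(\theta(s),x).$$

Divide $[0,S]$ into closed intervals $I$ of equal length $h$. All constants below are independent of $h$ and $\delta$.

The mean of a continuous vector function on $I$, with respect to a positive measure, is a finite convex combination of its values. Apply this to the positive and negative parts of $\beta_j$ for each element of a basis of $V$, and extend linearly. We obtain signed measures $\mu_{jI}$, linear in $\delta$ and supported on fixed finite subsets of $I$, such that $\|\mu_{jI}\|\le Ch|\delta|$ and

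$$\int_I\big(1,\ b_j(s,y^*(s))\big)\,(d\mu_{jI}-\beta_j\,ds)=0. \tag{14}$$

For each point of each of these finite sets, insert a unit interval. On it, use the control $v_c$ of Proposition 3.1 for $B_j$, where $c$ is the mass of $\mu_{jI}$ at the point. At a common endpoint of two intervals, make the insertions of the left interval first. This defines $\sigma$ and $v^\delta$, and (a) and (b) hold.

Viewed on $[0,S]$, the resulting trajectory $z$ follows (1) with controls $u^*+\delta u$ and $v^*+\delta v$, and it has jumps $cB_j(\theta(s),z)+O(c^2)$. Their total size is $O(|\delta|)$. Write $y=y^\delta$. Gronwall's inequality gives

$$|z-y^*|+|y-y^*|+|(y-y^*)'|\le C|\delta|. \tag{15}$$

Let $e=\Phi^{-1}(z-y)$, and let $\bar e$ be the supremum of $|e|$, including its values before and after each jump. By (15) and (H2)–(H3), between jumps we have

$$e'=-\sum_j\beta_jb_j(s,y)+O(|\delta|\bar e).$$

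A jump of $e$ equals $c\,b_j(s,y(s))+O(|c|\bar e+c^2)$. So the increment of $e$ over a whole interval $I$ is

$$\sum_j\int_Ib_j(s,y(s))\,(d\mu_{jI}-\beta_jds)+O(h|\delta|\bar e+h^2|\delta|^2).$$

Fix $s_I\in I$. By (14), the integrand can be replaced by $g_j(s)-g_j(s_I)$, where

$$g_j=b_j(s,y)-b_j(s,y^*)=\int_0^1b_{jx}\big(s,y^*+\tau(y-y^*)\big)\,d\tau\;(y-y^*).$$

By (15) and the uniform continuity of $b_{jx}$, the oscillation of $g_j$ on $I$ is at most $C\varpi(h)|\delta|$, where $h\le\varpi(h)\to0$ as $h\to0$. The increment over $I$ is therefore $O(h|\delta|\bar e+h\varpi(h)|\delta|^2)$. The increment over a part of $I$ is $O(h|\delta|)$. Summing, we get

$$\bar e\le C\big(|\delta|\bar e+\varpi(h)|\delta|^2+h|\delta|\big),$$

so $\bar e\le C\varpi(h)|\delta|$ for small $\delta$.

The final value of $e$ is a sum over whole intervals only. Hence

$$|e(S)|\le C\big(|\delta|\bar e+\varpi(h)|\delta|^2\big)\le C\varpi(h)|\delta|^2 .$$

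Fix $h$ small enough and use (10) to obtain (c). □

**Step 3. A Consequence of Optimality.** Let $D$ and $\Sigma$ be the closed unit ball and the unit sphere of $Y$. We identify $\kappa\in L^k_\infty$ with the variation $(0,0,\kappa,0)$.

A *critical family* is a Lipschitz map $\lambda\mapsto(\delta(\lambda),\kappa(\lambda))$ from $D$ into a finite-dimensional subspace of $\mathcal X\times L_\infty^k$ such that

$$A\delta(\lambda)\in-P,\qquad\Delta\big(v^*+\epsilon\,\delta v(\lambda)+\epsilon^2\kappa(\lambda)\big)=o(\epsilon^2)\ \text{ uniformly in }\lambda .$$

Its *value* is the continuous function

$$\varphi(\lambda)=\langle\lambda,\,Q(\delta(\lambda))+2A\kappa(\lambda)\rangle=\Omega^\lambda(\delta(\lambda))-2\int_0^S\langle H_v,\kappa(\lambda)\rangle ds .$$

We need one stability property. Let $\omega$ be a Lipschitz map from $D$ into a finite-dimensional subspace of $\mathcal W$. Let $\zeta(\lambda)$ be a combination of finitely many fixed elements of $\mathcal T$, with bounded nonnegative coefficients. Denote the third entries of these variations by $\omega_v$ and $\zeta_v$. Then, uniformly in $\lambda$,

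$$\Delta\big(v^*+\epsilon(\delta v+\omega_v)+\epsilon^2(\kappa+\zeta_v)\big)=o(\epsilon^2). \tag{16}$$

Indeed, choose $c$ so that $cv^*+\omega_v+\epsilon\zeta_v\in K$ a.e. for all $\lambda$ and all $\epsilon\in[0,1]$. With $\epsilon_1=\epsilon/(1-c\epsilon)$, the argument of $\Delta$ in (16) equals

$$(1-c\epsilon)(v^*+\epsilon_1\delta v+\epsilon_1^2\kappa)+\epsilon(cv^*+\omega_v+\epsilon\zeta_v)+O(\epsilon^3).$$

Since $\Delta$ is sublinear, (16) follows. In particular, $(\delta+\omega,\kappa)$ is again a critical family.

**Proposition 3.3.** For every critical family, there is $\lambda\in\Lambda$ with $\varphi(\lambda)\ge0$.

*Proof.* Suppose not. Then the compact set $\{\lambda\in\Sigma:\varphi(\lambda)\ge0\}$ misses $\Lambda$. By (13), there are finitely many vectors $q_i=A\zeta_i+p_i$, with $\zeta_i\in\mathcal T$ and $p_i\in P$, such that $\min_i\langle\lambda,q_i\rangle<0$ on this set. For $\varrho>0$, put

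$$\alpha_i(\lambda)=\varrho\max\{0,-\langle\lambda,q_i\rangle\},\qquad\zeta=\sum\alpha_i\zeta_i,\qquad p=\sum\alpha_ip_i,$$

$$g=\tfrac12Q(\delta)+A\kappa+A\zeta+p .$$

Then $\langle\lambda,g(\lambda)\rangle=\frac12\varphi(\lambda)-\varrho\sum_i\max\{0,-\langle\lambda,q_i\rangle\}^2$. Fix $\varrho$ large and then $\gamma>0$ small, so that

$$\langle\lambda,g(\lambda)\rangle<-2\gamma\qquad\text{on }\Sigma .$$

The variations $\epsilon\delta(\lambda)+\epsilon^2(\kappa(\lambda)+\zeta(\lambda))$ lie in one finite-dimensional space $V$ and have norm at most $C\epsilon$. Realize them by Proposition 3.2, with $\eta C^2\le\gamma/2$. Then project the resulting controls pointwise onto $K$. By (16), the projection changes the controls by $o(\epsilon^2)$ in $L_1$, so it changes the endpoints by $o(\epsilon^2)$.

Let $E_\epsilon(\lambda)$ be the value of $L(a)-L(a^*)$ for the projected control. It is continuous in $\lambda$, and for small $\epsilon$,

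$$|E_\epsilon-\epsilon A\delta-\epsilon^2(g-p)|\le\gamma\epsilon^2\qquad\text{on }D .$$

With $e_0=(1,0,\dots,0)$, the continuous map

$$\tilde g=\epsilon^{-2}(E_\epsilon-\epsilon A\delta)+p+\gamma e_0$$

is within $2\gamma$ of $g$. Thus $\langle\lambda,\tilde g(\lambda)\rangle<0$ on $\Sigma$, and Brouwer's theorem gives a zero of $\tilde g$ in $D$. At this zero,

$$E_\epsilon=\epsilon A\delta-\epsilon^2p-\gamma\epsilon^2e_0\in-P-\gamma\epsilon^2e_0 .$$

The corresponding process is admissible and has a smaller cost. As $\epsilon\to0$, with $\sigma$ and $V$ fixed, it converges to the reference process. This contradicts Definition 1.1. □

**Step 4. The Index Bound.**

**Proposition 3.4.** Let $(\delta,\kappa)$ be a critical family with value $\varphi$, and let $\mathcal U$ be a subspace of $\mathcal X$. Let $\Sigma_0\subset\Sigma$ be a compact subset of an $r$-dimensional subspace of $Y$. Suppose that $\Omega^\lambda$ has index at least $r$ on $\mathcal U$ whenever $\lambda\in\Sigma_0$ and $\varphi(\lambda)\ge0$.

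Then there are a finite-dimensional subspace $\mathcal U_0\subset\mathcal U$ and a Lipschitz map $\omega:D\to\mathcal U_0$ such that

$$\varphi(\lambda)+2\Omega^\lambda(\delta(\lambda),\omega(\lambda))+\Omega^\lambda(\omega(\lambda))<0\qquad\forall\lambda\in\Sigma_0. \tag{17}$$

If $\varphi\le0$ on $\Sigma_0$, then $\omega$ can be taken arbitrarily small, with $\mathcal U_0$ fixed.

*Proof.* If $\varphi<0$ on $\Sigma_0$, take $\omega=0$. Otherwise, note that negative definiteness on a fixed finite-dimensional subspace is an open condition on $\lambda$. Compactness therefore gives a finite-dimensional Euclidean space $\mathcal U_0\subset\mathcal U$ and numbers $\mu,\gamma>0$ with the following property. The symmetric operator $M(\lambda)$ representing $\Omega^\lambda$ on $\mathcal U_0$ has at least $r$ eigenvalues not exceeding $-2\mu$, for every $\lambda$ in

$$\Sigma_1=\{\lambda\in\Sigma_0:\ \varphi(\lambda)\ge-\gamma\}.$$

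Let $\Pi(\lambda)$ be the positive part of $-M(\lambda)-\mu\,\mathrm{Id}$. It is Lipschitz in $\lambda$, because taking the positive part is the metric projection onto the positive semidefinite cone. On the range of $\Pi(\lambda)$, we have $\Omega^\lambda(\omega)\le-\mu|\omega|^2$. For $\lambda\in\Sigma_1$, at least $r$ eigenvalues of $\Pi(\lambda)$ are at least $\mu$.

Let $b(\lambda)\in\mathcal U_0$ represent the functional $\Omega^\lambda(\delta(\lambda),\cdot)$. It is also Lipschitz. For $e$ in the unit ball of $\mathcal U_0$, put

$$q_e(\lambda)=\Pi(\lambda)(e-b(\lambda)).$$

We claim that, for almost every $e$, the map $q_e$ has no zero on $\Sigma_1$. Cover $\Sigma_1$ by $O(h^{1-r})$ balls of radius $h$ with centers $\lambda^i\in\Sigma_1$. If $q_e$ has a zero on $\Sigma_1$, then $|\Pi(\lambda^i)(e-b(\lambda^i))|\le Ch$ for some $i$. This confines $r$ orthogonal coordinates of $e$ to intervals of length $O(h)$. The exceptional vectors thus have measure $O(h^{1-r}h^r)=O(h)$ for every small $h$, which proves the claim.

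Choose $\tau>0$ with $\mu\tau^2>\max_{\Sigma_0}\varphi$. Then choose a nonexceptional $e$ such that

$$2\tau|e|<\min\{\gamma,\ \mu\tau^2-\max_{\Sigma_0}\varphi\},$$

and define

$$\omega(\lambda)=\frac{\tau\,q_e(\lambda)}{\max\{|q_e(\lambda)|,\ \min_{\Sigma_1}|q_e|\}} .$$

This map is Lipschitz, and $|\omega|\le\tau$, with equality on $\Sigma_1$. Since $\Pi\ge0$, we have $\langle e-b,\omega\rangle\ge0$, so $\langle b,\omega\rangle\le\tau|e|$. The left side of (17) is therefore at most

$$\varphi(\lambda)+2\tau|e|-\mu|\omega(\lambda)|^2 .$$

This is negative on $\Sigma_1$, where $|\omega|=\tau$. It is also negative on $\Sigma_0\setminus\Sigma_1$, where $\varphi<-\gamma$. If $\varphi\le0$ on $\Sigma_0$, every $\tau>0$ is allowed. □

**Proposition 3.5.** For every critical family, there is $\lambda\in\Lambda_*$ with $\varphi(\lambda)\ge0$.

*Proof.* Suppose that $\varphi<0$ on $\Lambda_*$. Let $Z=\operatorname{span}\Lambda_f$, so that $\dim Z=d_*+1$. Every $\lambda\in\Lambda$ with $\varphi(\lambda)\ge0$ has $\operatorname{ind}\lambda\ge d_*+1$. Apply Proposition 3.4 with $\Sigma_0=\Lambda\cap Z$, $r=d_*+1$, and $\mathcal U=\mathcal W$. By (16) and (17), the pair $(\delta+\omega,\kappa)$ is a critical family whose value is negative on $\Lambda\cap Z$.

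Every multiplier outside $Z$ has infinite index. Hence Proposition 3.4 applies to the new family with $\Sigma_0=\Lambda$, $r=\dim Y$, and $\mathcal U=\mathcal W$. It produces a critical family whose value is negative on all of $\Lambda$. This contradicts Proposition 3.3. □

*Proof of (i).* Proposition 3.5, applied to the zero family, shows that $\Lambda_*\ne\emptyset$. This set is compact, because the index is lower semicontinuous. The function in (7) is an infimum of linear functions of $\lambda$. It is thus upper semicontinuous and attains its maximum.

Suppose that the maximum is negative for some $\delta\in\mathcal K_{cr}$. Then finitely many open sets

$$U_i=\{\lambda:\langle\lambda,Q(\delta)+2A\kappa_i\rangle<0\},\qquad\kappa_i\in T^2(\delta),$$

cover $\Lambda_*$. Add the set $U_0=Y\setminus\Lambda_*$ and any $\kappa_0\in T^2(\delta)$. Take a smooth partition of unity $(\chi_i)$ subordinate to this cover, and let $\kappa(\lambda)=\sum\chi_i(\lambda)\kappa_i$. By convexity of $\Delta$, the pair $(\delta,\kappa(\lambda))$ is a critical family. Its value is negative on $\Lambda_*$, contrary to Proposition 3.5.

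*Proof of (ii).* Here $\Gamma^\lambda(\delta)=0$, and the constant family $(\delta,0)$ has value $\Omega^\lambda(\delta)\le0$ on $\Lambda_*$. Suppose that every maximizer has index greater than $d_*$ on $\mathcal W(\delta)$. Apply Proposition 3.4 with $\Sigma_0=\Lambda_*$, $r=d_*+1$, and $\mathcal U=\mathcal W(\delta)$.

Choose a basis $(\omega_i)$ of $\mathcal U_0$ with $\delta\pm\omega_i\in\mathcal T$. For $\omega$ small enough, $\delta+\omega(\lambda)$ lies in the convex hull of these finitely many points. It therefore lies in $\mathcal T$, with a constant $c$ independent of $\lambda$. Thus $(\delta+\omega,0)$ is a critical family with negative value on $\Lambda_*$, again contrary to Proposition 3.5.

**Step 5. The Goh Conditions.** We prove (iii) by the classical concentration argument (Refs. 12, 19).

The closed convex sets $(K-v^*(s))\cap(v^*(s)-K)$, intersected with the unit ball, depend measurably on $s$ and span $N(s)$. By Castaing's representation theorem, they have countably many measurable selections $c_i(s)$ that are pointwise dense in them. Let $\bar s\in(0,S)$ be a Lebesgue point of all the $c_i$.

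Let each of $\delta^1,\delta^2$ be either a variation $(0,0,c_i,0)$ or a variation whose only nonzero entry is one coefficient $\beta_B\equiv1$. The products of these variations with bounded scalar functions belong to $\mathcal T\cap(-\mathcal T)$. Put $X_j=X^{\delta^j}(\bar s,\cdot)$. By bilinearity, it suffices to show that

$$\chi:=\langle\psi(\bar s),[X_1,X_2](y^*(\bar s))\rangle=0 .$$

For an integer $p\ge1$ and $\xi\in\mathbb R^p$, define on $[0,1]$

$$\phi_1(\tau)=\sum_{j=1}^p\xi_j\sin2\pi j\tau,\qquad\phi_2(\tau)=\chi\sum_{j=1}^p\xi_j(1-\cos2\pi j\tau),$$

and extend both functions by zero. Consider

$$\delta_h=\frac1h\sum_{j=1,2}\phi_j'\Big(\frac{s-\bar s}h\Big)\delta^j .$$

By (6) and the choice of $\bar s$, as $h\to0$,

$$\delta y(s)-\sum_{j=1,2}\phi_j\Big(\frac{s-\bar s}h\Big)X_j(y^*(\bar s))\to0\qquad\text{uniformly on }[0,S].$$

The endpoint term and the $H_{xx}$ term of $\Omega^\lambda(\delta_h)$ tend to zero. Since $\int\phi_j\phi_j'=0$ and $\int\phi_1'\phi_2=-\int\phi_1\phi_2'$, we obtain

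$$\Omega^\lambda(\delta_h)\to-2\chi\int_0^1\phi_1\phi_2'\,d\tau=-2\pi\chi^2\sum_{j=1}^pj\,\xi_j^2 .$$

If $\chi\ne0$, then for small $h$ the form $\xi\mapsto\Omega^\lambda(\delta_h)$ is negative definite on $\mathbb R^p$. Imposing $A\delta_h=0$ gives $\operatorname{ind}\lambda\ge p-\dim Y$. Since $p$ is arbitrary, $\lambda\notin\Lambda_f$. This completes the proof of Theorem 2.1. □

## 4. Examples

In all four examples, the initial state is constrained to be zero.

**Example 4.1.** This example satisfies the hypotheses of Ref. 4. Let $K=\mathbb R^3_+$ and $t\in[0,1]$, and consider

$$\min\ -x_3(1),\qquad dx=dw,\qquad\big(x_1(1)-x_3(1)\big)\big(x_2(1)-x_3(1)\big)=0 .$$

Let $dw^*$ be a single atom of mass $(c,c,c)$, where $c\ge0$.

Here $\psi\equiv(0,0,\lambda_0)$, so (4) forces $\lambda_0=0$. Thus $\Lambda=\{\pm\bar\lambda\}$, where $\bar\lambda$ is the unit multiplier of the terminal constraint. Since $N=\{0\}$, the index condition of Ref. 4 retains both multipliers, and its inequality holds automatically.

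On variations with $\delta x_0=0$,

$$\Omega^{\pm\bar\lambda}=\pm2\big(\delta y_1(S)-\delta y_3(S)\big)\big(\delta y_2(S)-\delta y_3(S)\big).$$

Both indices are finite, so $d_*=0$.

If $c>0$, the values $\delta y_1(S),\delta y_2(S)$ are arbitrary on $\mathcal W$, while $\delta y_3(S)=0$. Both indices equal one, so $\Lambda_*=\emptyset$, and (i) excludes the process.

If $c=0$, then $\Lambda_*=\Lambda$. The critical variation $\delta v\equiv(1,1,1)$ gives equality in (7), and both forms have index one on $\mathcal W(\delta)$. Now (ii) excludes the process.

**Example 4.2.** The gap between the corank and $d_*$ can be arbitrarily large. Let $K=\mathbb R_+^k$, $k\ge3$, and $t\in[0,1]$. Minimize $x_3(1)$ subject to

$$dx_i=dw_i-dt,\qquad dz_{ij}=x_i(dw_j-dt)\quad(i<j),$$

$$z(1)=0,\qquad x_1(1)x_2(1)=0 .$$

Take $\theta(s)=s$ and $v^*\equiv(1,\dots,1)$, so that the trajectory is zero.

Conditions (3) and (4) give $\psi_x=0$ and $\lambda_0=0$. The constants $\psi_{z_{ij}}$ and the multiplier of the last constraint are arbitrary. Hence the corank is $k(k-1)/2+1$, even when all two-sided variations are used. The unit multipliers $\pm\bar\lambda$ of the last constraint have index one. An index bound equal to the corank, or to the corank minus one, retains both of them and excludes nothing.

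However, $N(s)=\mathbb R^k$, and the columns of $G$ satisfy $[G^i,G^j]=\partial/\partial z_{ij}$. By (iii), $\Lambda_f=\{\pm\bar\lambda\}$. Therefore $d_*=0$ and $\Lambda_*=\emptyset$, so the process is not a local minimizer.

**Example 4.3.** Let $K=\mathbb R^2$ and $t\in[0,T]$. Minimize $x_5(T)$ subject to $x_1(T)=\dots=x_4(T)=0$ and

$$dx_1=dw_1,\qquad dx_2=dw_2,\qquad dx_3=x_1dw_2,$$

$$dx_4=x_3\,dt,\qquad dx_5=(x_1^2+x_2^2+x_3^2-x_4^2)\,dt .$$

Consider the zero process, with $\theta(s)=s$. We have $[G^1,G^2]=\partial/\partial x_3$, and longer brackets vanish. For every $T$, the set $\Lambda$ has one element, with $\lambda_0>0$ and $\psi\equiv(0,0,0,0,-\lambda_0)$. For $\delta x_0=0$,

$$\Omega^\lambda=2\lambda_0\int_0^T(\delta y_1^2+\delta y_2^2+\delta y_3^2-\delta y_4^2)\,ds .$$

If $\beta=0$, then $\delta y_3=\delta y_4=0$. So, for every $T$, one normal multiplier annihilates all the brackets and makes the usual second variation nonnegative.

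Now give $[G^1,G^2]$ the coefficient $\phi''$, where $\phi\in C_0^\infty(0,T)$. This variation is critical, and (7) becomes

$$\int_0^T(\phi'^2-\phi^2)\,ds\ge0 .$$

Thus local optimality requires $T\le\pi$. The threshold is exact. For $T\le\pi$, Wirtinger's inequality applied to $x_4$ shows that the zero process is globally optimal.

**Example 4.4.** In view of (8), one might try to build $\mathcal B$ from $N(s)$ instead of $N$. The theorem would then be false.

Let $K=\mathbb R^2_+$ and $t\in[0,1]$. Minimize $x_4(1)-x_3(1)^2$ subject to $x_1(1)=x_2(1)=0$ and

$$dx_i=dw_i-dt\quad(i=1,2),\qquad dx_3=x_1(dw_2-dt),\qquad dx_4=(x_1^2+x_2^2)\,dt .$$

Take $\theta(s)=s$ and $v^*\equiv(1,1)$. The trajectory is zero, and $N(s)=\mathbb R^2$.

We first show that this process is a local minimizer. Consider an admissible control $(\sigma,v)$ on $[0,S']$, and put

$$\rho=y_1^2+y_2^2,\qquad\phi=(y_1+y_2)^3+y_1^3+y_2^3 .$$

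Then $\rho\le\phi_{y_i}\le8\rho$ for $i=1,2$. Since $v\ge0$ and $\phi$ vanishes at both ends of the trajectory,

$$\int\rho\,(v_1+v_2)\,ds\le\int\sum_i\phi_{y_i}v_i\,ds=\int\sum_i\phi_{y_i}\sigma'\,ds\le16\,y_4(S').$$

By the Cauchy–Schwarz inequality,

$$y_3(S')^2\le\int|v_2-\sigma'|\,ds\int\rho\,(v_2+\sigma')\,ds\le17\,\|v-v^*_\sigma\|_1\,y_4(S').$$

So the cost is nonnegative whenever $\|v-v_\sigma^*\|_1<1/17$.

The multiplier is unique, with $\lambda_0>0$ and $\psi\equiv(0,0,0,-\lambda_0)$. If $[G^1,G^2]=\partial/\partial x_3$ were included in $\mathcal B$, the variation with coefficient one along it would be critical. It would give $\Omega^\lambda=-2\lambda_0<0$, in violation of (7).
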